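# No Algebraic Law for the Optimal Step Size of the Metropolis Algorithm in Non-identifiable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficiency of the Metropolis algorithm depends on its step size. For a target $p(w)\propto e^{-nf(w)}\varphi(w)$ with non-identifiable parameters, it has been proposed to read the step size of each coordinate from the poles of zeta functions. We prove that no asymptotic law of this kind can be optimal in general. For every computer program, we construct a homogeneous polynomial $f$ with rational coefficients whose spectral gap at unit step size is, up to constants, an explicit transform of the running time of the program. In particular, there is one polynomial in 17 variables whose optimal step size alternates forever between $n^{o(1)}$ and $n^{-1/2+o(1)}$. When an optimal exponent exists, no algorithm can find it in general. The exponent of the optimal relaxation time can be transcendental, or even non-computable. We also solve a three-parameter model in which the optimal step size is decided by whether a reflection group is finite.

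## 1 Introduction

Markov chain Monte Carlo methods are the standard tool for sampling a posterior distribution $p(w)\propto e^{-nf(w)}\varphi(w)$, where $n$ is the sample size. In mixture models and neural networks the parameters are non-identifiable, and the minimizers of $f$ form an analytic set. Watanabe [1] showed that the normalizing constant is then of order $n^{-\lambda}(\log n)^{m-1}$. The rational number $\lambda$ and the integer $m$ come from a resolution of singularities.

To run the Metropolis algorithm [2] on such a target, one has to choose a step size. For high-dimensional product targets, the answer is the acceptance rate 0.234 [3]. For strongly log-concave targets, quantitative convergence bounds are known for the Metropolis algorithm [4] and for the Gibbs sampler [5]. Beskos et al. [6] treated targets concentrating on a linear subspace, and found that a vanishing acceptance rate can be optimal.

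Nagata and Mototake [7] asked for a theory of optimal design without regularity assumptions. They studied the algorithm that updates one coordinate at a time. From its average acceptance rate, they proposed step sizes of the form $n^{-\theta}(\log n)^{\theta'}$, with exponents given by poles of zeta functions.

This paper decides whether such a theory can exist. Measuring efficiency by the spectral gap, we show that it cannot, even for homogeneous polynomials on the unit cube with the uniform prior. These targets have a connected zero set and no other local minima. Nevertheless, for one of them, every power–logarithm law loses a factor $n^{0.49}$ infinitely often.

The reason is that a coordinate line can meet the zero set of $f$ several times. A large step can jump between the intersection points, and these jumps form a dynamical system that the zeta functions do not detect. We show that this system can run any program, and we derive matching upper and lower bounds for the resulting spectral gap.

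Undecidability of a spectral gap is known for quantum spin systems on growing lattices [8], and estimating the mixing time of a chain given by a circuit is PSPACE-complete [9]. Here the sampler is a standard one, the dimension stays fixed, and only $n$ grows. We borrow the encoding of stacks by affine maps from [10, 11], and the recording of history and the copy-and-erase device from Bennett [12].

## 2 Background

Let $\pi(w)=e^{-nf(w)}\varphi(w)$ be the unnormalized target on a cube $W\subset\mathbb R^d$, with $\pi=0$ outside $W$.

### Metropolis algorithm

Given step sizes $\sigma=(\sigma_1,\dots,\sigma_d)$, one iteration is as follows.

1. Choose a coordinate $i$ uniformly at random.
2. Propose $w'=w+h\mathbf e_i$, where $h\sim\mathcal N(0,\sigma_i^2)$.
3. Move to $w'$ with probability $\min\{1,\pi(w')/\pi(w)\}$.

The Gibbs sampler instead redraws $w_i$ from its conditional distribution. For a function $g$, put

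$$\mathcal D_\sigma(g)=\sum_i\iint\big(g(w+h\mathbf e_i)-g(w)\big)^2\min\{\pi(w),\pi(w+h\mathbf e_i)\}\,\mathcal N(h;0,\sigma_i^2)\,dh\,dw .$$

A scalar subscript means that all step sizes equal that scalar. Throughout the paper,

$$D=\sum_i(g-g_i)^2,$$

where $g_i$ is any function that does not depend on $w_i$. Put $\mathcal G(g)=\inf_{(g_i)}\int D\,\pi$ and $\mathcal V(g)=\inf_c\int(g-c)^2\pi$. The spectral gaps of the two algorithms are

$$\mathrm{Gap}(\sigma)=\frac1{2d}\inf_g\frac{\mathcal D_\sigma(g)}{\mathcal V(g)},\qquad \mathrm{Gap}_{\rm G}=\frac1d\inf_g\frac{\mathcal G(g)}{\mathcal V(g)} .$$

### Parameter design of Metropolis algorithm

The worst ratio of the asymptotic variance of an ergodic average to that under independent sampling is $2/\mathrm{Gap}-1$. We therefore call $\sigma$ *optimal* if $\mathrm{Gap}(\sigma)\ge\frac12\sup_{\sigma'}\mathrm{Gap}(\sigma')$. We write $\underline\sigma=\min_i\sigma_i$. All results remain true if the step sizes are required to be equal.

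Let $-\lambda$ and $-\lambda_i$ be the largest poles of $\int f^z\varphi\,dw$ and $\int|w_i|f^z\varphi\,dw$, with orders $m$ and $m_i$. Equivalently [1, 7], $\int\pi$ is of order $n^{-\lambda}(\log n)^{m-1}$, and $\int|w_i|\pi$ is of order $n^{-\lambda_i}(\log n)^{m_i-1}$. The design proposed in [7] is

$$\sigma_i\propto n^{-(\lambda_i-\lambda)}(\log n)^{m_i-m}. \tag{1}$$

## 3 Main Analysis: derivation of the spectral gap

### Problem Setting

Let $W=[0,1]^d$, $\varphi(w)\propto|w|_1^a$ and $\epsilon=n^{-1/2}$. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ may depend on $f$ and $\varphi$, but not on $n$, $\sigma$ or $g$. We always take $n$ sufficiently large.

Programs are modelled by *$\nu$-stack machines*. Such a machine has a finite alphabet containing $1$ and $\bot$, and finitely many states, including an initial state and a halting state $q_{\rm h}$. For each state other than $q_{\rm h}$ and each tuple of top symbols, it has exactly one instruction. The instruction changes the state and replaces each top symbol by a possibly empty word. The bottom symbol $\bot$ is only replaced by words ending in $\bot$. Two stacks suffice to simulate any Turing machine.

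The *running time* $T(l)\in\{0,1,\dots,\infty\}$ is the number of steps until halting, when the first stack initially holds $1^l\bot$ and the others hold $\bot$.

We use three classical inequalities.

- **(H)** The distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints [13].
- **(P)** On a convex set of diameter $r$, $\int(u-\text{mean})^2\le r^2\int|\nabla u|^2$ [14].
- **(ES)** On a product of intervals, $\int(g-\text{mean})^2\le\int D$ [15].

### Main Theorem

**Theorem 1.** *Take a $\nu$-stack machine with running time $T$, a rational $\gamma>0$ below a threshold computable from the machine, and an integer $\mu\ge2$. Put $d=2\nu+13$ and*

$$\Phi_n=\inf_{l\ge0}\Big\{\gamma^{3(l+T(l))}+\frac{\mu^{6l}}{n}\Big\}.$$

*One can compute a homogeneous polynomial $f\ge0$ on $\mathbb R^d$ with rational coefficients, of some degree $2N$, and an integer $a_*>0$ depending only on $\nu$ and $N$, such that the following hold for both $a=0$ and $a=a_*$.*

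*(a) For every $\sigma$, $\mathrm{Gap}(\sigma)\lesssim\underline\sigma^2$. If $\underline\sigma\le1/\log n$, then $\mathrm{Gap}(\sigma)\lesssim1/n$. This order is attained when all $\sigma_i=n^{-1/2}$.*

*(b) For every $\sigma$, $\mathrm{Gap}(\sigma)\lesssim\Phi_n/(\underline\sigma\sqrt n)$. This order is attained when all $\sigma_i=1$.*

*(c) $\mathrm{Gap}_{\rm G}\asymp\Phi_n$.*

*(d) $m=m_i=1$. If $a=0$, then $\lambda=d/(2N)$ and $\lambda_i=(d+1)/(2N)$. If $a=a_*$, then $\lambda=\lambda_i=(\nu+8)/2$.*

Note that $\Phi_n\ge1/n$ and $\Phi_n\to0$. The proof has five lemmas. Lemma 1 turns the machine into a variational problem, Lemma 2 turns that problem into a polynomial, and Lemmas 3–5 estimate the gaps.

Let $k=\nu+5$, and let $\Sigma\subset\mathbb R^k$ be the standard simplex. A *linked system* consists of a finite set of states containing $q_{\rm h}$, and a finite list of *links* $o=(q,S;q',S')$. Here $q,q'$ are states, and $S,S'$ are injective rational affine maps $\Sigma\to\Sigma$, that is, invertible column-stochastic matrices. For $u=(u_q)$ with $u_q\in H^1(\Sigma)$, define, using $L^2$ norms,

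$$\mathcal J(u)=\|u_{q_{\rm h}}\|^2+\sum_o\|u_q\circ S-u_{q'}\circ S'\|^2,\qquad \Gamma_n=\inf_u\frac{\mathcal J(u)+\epsilon^2\|\nabla u\|^2}{\|u\|^2}.$$

**Lemma 1.** *One can compute a linked system with $\Gamma_n\asymp\Phi_n$. Its number of links is bounded in terms of $\nu$ and the numbers of states and symbols of the machine.*

**Proof of Lemma 1.** *Construction.* Choose rational affine coordinates in which $\Sigma$ contains $X=[0,1]^{\nu+4}$. A point of $X$ consists of an input $\xi$, stacks $s_1,\dots,s_\nu$, and a clock $\omega\in[0,1]^3$.

Enlarge the alphabet to $\{0,\dots,J-1\}$, with $J$ a cube. Pushing the symbol $\mathsf a$ is the map $s\mapsto(s+\mathsf a)/J$, and popping is its inverse. Each instruction thus becomes a diagonal affine map on a box. Add two states $q_{\rm s},q_{\rm r}$ and four instructions.

- In $q_{\rm s}$, push $\bot$ on every stack and go to $q_{\rm r}$.
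- In $q_{\rm r}$, if $\xi<\mu^{-3}$, multiply $\xi$ by $\mu^3$ and push $1$ on the first stack.
- In $q_{\rm r}$, if $\mu^{-3}<\xi<1/2$, go to the initial state of the machine.
- In $q_{\rm r}$, if $\xi>1/2$, go to $q_{\rm h}$.

Number all instructions $\iota=1,\dots,I$. Let $\Delta_\iota$ be the Jacobian of instruction $\iota$ in $(\xi,s)$, which is the cube of a rational. Let the instruction act on the clock by

$$\omega\mapsto\gamma\Delta_\iota^{-1/3}\omega+\tfrac{\iota-1}{I}(1,1,1).$$

Take $\gamma\le1/2$ so small that all the ratios $\gamma\Delta_\iota^{-1/3}$ are at most $1/I$, whatever $\mu$ is. We obtain a map $F$, defined on $\{q\ne q_{\rm h}\}\times X$. Up to null sets, $F$ is injective, because the clock records the instruction. Its Jacobian is $\gamma^3$, and its image misses $X_{\rm s}=\{q_{\rm s}\}\times X$.

Let $X_{\rm d}$ consist of $\{q_{\rm h}\}\times\Sigma$ and all pairs $(q,v)$, $v\in\Sigma$, lying outside $X_{\rm s}\cup\mathrm{Im}\,F$. Triangulate the domain of each instruction, and link each simplex to its image under $F$. Triangulate $X_{\rm d}$, and link each simplex to the same simplex in state $q_{\rm h}$. The number of links is bounded as claimed, and

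$$\mathcal J(u)\asymp\int_{\mathrm{Dom}\,F}(u-u\circ F)^2+\int_{X_{\rm d}}u^2 .$$

The time $\tau$ at which a point of $X_{\rm s}$ reaches $q_{\rm h}$ depends only on $\xi$. It equals $l+2$ on $\mu^{-3l}(\frac12,1)$, and $l+2+T(l)$ on $\mu^{-3l}(\mu^{-3},\frac12)$.

*Lower bound.* We have $\int_{\mathrm{Im}F}u^2=\gamma^3\int(u\circ F)^2\le\frac14\|u\|^2+C\mathcal J(u)$. Therefore

$$\|u\|^2\lesssim\mathcal J(u)+\int_{X_{\rm s}}u^2. \tag{2}$$

Where $\tau<\infty$, write $u=\sum_{j<\tau}(u-u\circ F)\circ F^j+u\circ F^\tau$, and apply the Cauchy–Schwarz inequality with weights $\gamma^{3j}$. The sets $F^jX_{\rm s}$ are disjoint, so a change of variables gives $\int_{X_{\rm s}}\gamma^{3\tau}u^2\lesssim\mathcal J(u)$. By (2), it remains to show

$$\int_0^1\big(\epsilon^2(\partial_\xi u)^2+\gamma^{3\tau}u^2\big)d\xi\gtrsim\Phi_n\int_0^1u^2d\xi .$$

On an interval of length $\asymp\mu^{-3l}$ containing $\mu^{-3l}(\frac12,1)$, (P) gives this inequality with the constant $\min\{\epsilon^2\mu^{6l},\gamma^{3l}\}$. Let $l_*$ be the least $l$ with $\epsilon^2\mu^{6l}\ge\gamma^{3l}$.

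For $l<l_*$, on $\mu^{-3l}[\mu^{-3},1]$ we obtain the constant $\epsilon^2\mu^{6l}$, and the potential alone gives $\gamma^{3(l+T(l))}$. On $[0,\mu^{-3l_*}]$ we obtain $\gamma^{3l_*}\asymp\gamma^{3l_*}+\epsilon^2\mu^{6l_*}$. In each case the constant is $\gtrsim\Phi_n$.

*Upper bound.* Let $X_l\subset X_{\rm s}$ be the box where $\xi\in\mu^{-3l}(\mu^{-3},\frac12)$. Each $F^j$ with $j\le\tau$ is diagonal affine on $X_l$. Let $\psi$ be the positive product of sines vanishing on $\partial X_l$. Put $u=\psi\circ F^{-j}$ on $F^jX_l$ for $0\le j<\tau$, and $u=0$ elsewhere.

Then $\|u\|^2\asymp|X_l|$. Only the last box contributes to $\mathcal J$, so $\mathcal J(u)\lesssim\gamma^{3(l+T(l))}|X_l|$. Every side of $F^jX_l$ is $\gtrsim(\gamma/K)^j\mu^{-3l}$, where $K$ depends only on the machine. Hence

$$\|\nabla u\|^2\lesssim\mu^{6l}|X_l|\sum_j(\gamma K^2)^j .$$

The series converges if $\gamma K^2\le1/2$. This also shows that $u\in H^1$ when $\tau=\infty$. ∎

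Next, we construct $f$. Form a graph whose vertices are the states and the links. The link $(q,S;q',S')$ has an edge to $q$ carrying $S$, and an edge to $q'$ carrying $S'$. Give each vertex and each edge $*$ rational labels $\alpha_*,\beta_*\in(0,1)$, so that all ratios $\alpha_*/\beta_{*'}$ are distinct. Let $\Lambda\ge2$ be an integer at least twice the absolute value of every entry of every $S^{-1}$.

Write $w=(t,x,y,b_1,b_2)$ with $x,y\in\mathbb R^k$, so that $d=2k+3$. For $v\in\mathbb R^k$, put $t=\Lambda\sum_iv_i$ and $\mathbf t=(t,\dots,t)$. To an edge $e$ from $o$ to $q$ carrying $S$, attach the path

$$\begin{aligned}
(t,\mathbf t,v,\alpha_ot,\beta_ot)&\to(t,\mathbf t,v,\alpha_ot,\beta_et)\to(t,\mathbf t,v,\alpha_et,\beta_et)\\
&\Rightarrow(t,Sv,v,\alpha_et,\beta_et)\Rightarrow(t,Sv,\mathbf t,\alpha_et,\beta_et)\\
&\to(t,Sv,\mathbf t,\alpha_qt,\beta_et)\to(t,Sv,\mathbf t,\alpha_qt,\beta_qt).
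\end{aligned}$$

A double arrow stands for $k$ arrows, each changing one coordinate. As $v$ varies, each stage of the path sweeps out a $k$-dimensional subspace. Its nonnegative part is called an *ordinary sheet*. The first sheet depends only on $o$ and the last only on $q$. We call them the *home sheets* of $o$ and $q$.

From the home sheet of $q_{\rm h}$, add further arrows that set $b_2,b_1,y_1,\dots,y_k,t$ to zero in this order. These produce the *exit sheets*. The last one is $C_0=\{(0,x,0,0,0):x\ge0\}$.

Let $C_0,\dots,C_{N-1}$ be all the sheets, and let $Q_j$ be the squared distance to the span $L_j$ of $C_j$. Define

$$f=Q_0Q_1\cdots Q_{N-1}.$$

Its zero set in $W$ is $\mathcal C=W\cap\bigcup_jC_j$. Let $\rho(w)=\mathrm{dist}(w,\mathcal C)$.

**Lemma 2.**

*(i) Distinct sheets meet only at $0$. For $j\ne0$, $L_j$ contains no coordinate axis, and $|z|_\infty=t$ on $C_j$. Each arrow is a linear isomorphism of spans that maps its sheet into the next one.*

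*(ii) Let $z\ne0$ lie on an ordinary sheet, and let $z'$ be a point of any sheet that differs from $z$ in exactly one coordinate. This coordinate is not $t$. Either the two points are joined by an arrow, or they differ in $b_2$ and $b_1/t$ is the label of a vertex.*

*(iii) On $W$, $f(w)\asymp|w|^{2N-2}\rho(w)^2$.*

*(iv) There are $c,\theta_0\in(0,\frac12)$ with the following property. Each $w\in W\setminus\mathcal C$ starts an axis-parallel segment in $W$ of length $\theta_0\rho(w)$, on which $f\le f(w)$, and on whose far half $f\le(1-c)f(w)$.*

**Proof of Lemma 2.** (i) Along a path, the set of $v$ giving nonnegative points increases from $\{v\ge0\}$ to $\{Sv\ge0\}$. By the choice of $\Lambda$, the entries of $v$ and $Sv$ are at most $t/2$ on this set. For $j\neq0$, one of $x,y$ parametrizes $L_j$ and has coordinate sum $t/\Lambda$. So $L_j$ contains no axis, and $t>0$ on $C_j\setminus\{0\}$.

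The *pattern* of a point with $t>0$ consists of $b_1/t$, $b_2/t$, and the set of entries of $x,y$ that equal $t$. It is constant on each $C_j\setminus\{0\}$, and different sheets have different patterns. This proves (i).

(ii) The point $z'$ retains a positive $b_1$ or $b_2$, so it lies on an ordinary sheet or on the first exit sheet. If only $t$ changed, then $b_1/b_2$ would determine the same labels and hence the same $t$, a contradiction.

By (i), the points lie on different sheets, so their patterns differ in the changed coordinate. There are three possibilities.

- It is an entry of $x$ or $y$. Then both points have labels $(\alpha_e,\beta_e)$ and lie at consecutive stages.
- It is $b_1$. Then the common second label is some $\beta_e$, and the stages are again consecutive.
- It is $b_2$. Then the common first label belongs to a vertex.

In the first two cases, the unchanged coordinates determine the same $v$.

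(iii) By (H), $Q_j\asymp\mathrm{dist}(\cdot,C_j\cap W)^2$ on $W$. By (i) and homogeneity, all factors of $f$ except the smallest are $\asymp|w|^2$.

(iv) There is $z\in W$ with $|w-z|\lesssim\rho$ and $(w-z)\cdot\nabla\log f(w)\ge1$. Indeed, if $\rho/|w|$ is small, take the nearest point of $\mathcal C$, which gives $2+O(\rho/|w|)$. Otherwise take $z=0$, which gives $2N$.

So $(w_i-z_i)\partial_i\log f\ge1/d$ for some $i$. Since $|\nabla\log f|\lesssim1/\rho$, we get both $|w_i-z_i|\gtrsim\rho$ and $|\partial_i\log f|\gtrsim1/\rho$. Move $w_i$ towards $z_i$, and use $|\nabla^2\log f|\lesssim\rho^{-2}$. ∎

The next lemma removes the region of high energy. Put

$$\mathcal R(g)=\min\{\mathcal G(g),\ \epsilon^{-1}\mathcal D_1(g),\ \epsilon^{-2}\mathcal D_\epsilon(g)\}.$$

**Lemma 3.** *There is a constant $A$ such that, for all $g\in L^2(\pi)$,*

$$\int g^2\pi\lesssim\int_{nf\le A}g^2\pi+\mathcal R(g).$$

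**Proof of Lemma 3.** Suppose that each point $w$ of a set $Y$ starts a measurably chosen axis-parallel segment in $W$, of length $\gtrsim\epsilon$, on which $\pi\gtrsim\pi(w)$. Suppose also that intersecting segments have comparable lengths. Let $w'=w+h\mathbf e_i$ be uniform on the far half of the segment. We claim that

$$\int_Y\mathbb E\,\phi(w')\,dw\lesssim\int\phi\quad(\phi\ge0),\qquad\int_Y\mathbb E\big(g(w)-g(w')\big)^2\pi(w)\,dw\lesssim\mathcal R(g). \tag{3}$$

The first bound holds because all segments through a given point have comparable lengths. Inserting $g_i(w)=g_i(w')$ and using the first bound gives the second with $\mathcal G$. The density of $h$ is $\lesssim1/|h|\lesssim1/\epsilon$, which gives the second bound with $\epsilon^{-1}\mathcal D_1$.

For $\mathcal D_\epsilon$, cut the move into $K$ equal pieces, where $K$ is the least power of two with $|h|/K\le\epsilon$. The measure $dh/|h|$ is invariant under scaling, and $|h|/K\asymp\epsilon$. By Cauchy–Schwarz, the moves with a given $K$ contribute $\lesssim K^2\mathcal D_\epsilon(g)$. Summing over $K\lesssim1/\epsilon$ proves (3).

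Apply (3) to $Y=\{nf>A\}$ with $A\ge1$, using the segments of Lemma 2(iv). Their lengths are $\gtrsim\epsilon$ because $f\lesssim\rho^2$. Both $\rho$ and $\varphi$ change by bounded factors along them, and $\pi(w)\le Ce^{-cA}\pi(w')$. Hence

$$\int_Yg^2\pi\le Ce^{-cA}\int g^2\pi+C\mathcal R(g),$$

with $C$ independent of $A$. Take $A$ large. ∎

We now bound the gaps from below.

**Lemma 4.** *Let $a=0$ or $a=a_*:=(d-k)(N-1)-k+1$. Then*

$$\mathcal V(g)\lesssim\epsilon^{-2}\mathcal D_\epsilon(g),\qquad\mathcal V(g)\lesssim\Gamma_n^{-1}\min\{\mathcal G(g),\epsilon^{-1}\mathcal D_1(g)\}.$$

**Proof of Lemma 4.** *Step 1: blocks.* For dyadic $r\le1$, put $\delta_r=A_1\epsilon r^{1-N}$, with $A_1$ large. Let $r_0\asymp\epsilon^{1/N}$ be the least dyadic $r$ with $\delta_r\le\theta_1r$, where $\theta_1$ is a sufficiently small constant. For $r>r_0$, define the convex sets

$$B_{j,r}=\{w\in[0,r]^d:\ |w|_1\ge r/4,\ Q_j(w)\le\delta_r^2\}.$$

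For $r=r_0$, omit the last condition, so that $B_{j,r_0}$ does not depend on $j$.

By Lemma 2(iii), these blocks cover $\{nf\le A,\ |w|_1\ge r_0/4\}$. On $Y=\{|w|_1<r_0/4\}$, apply (3) with segments of length $r_0/2$ in the direction $\mathbf e_1$. Their far halves lie in $B_{j,r_0}$, and $nf\lesssim1$ along them. With Lemma 3, this gives

$$\int g^2\pi\lesssim\sum_{j,r}\int_{B_{j,r}}g^2\pi+\mathcal R(g). \tag{4}$$

Call a set *$r$-regular* if $|w|\asymp r$ and $\rho\lesssim\delta_r$ on it. On such a set $\pi\asymp r^a$, and such sets have bounded overlap as $r$ varies. Since $\theta_1$ is small, all the sets used below at scale $r$, and their $O(\delta_r)$-neighbourhoods in $W$, are $r$-regular.

For $r>r_0$, the intersection $B_{j,r}\cap B_{j,r/2}$ contains

$$\{z\in C_j:r/4\le|z|_\infty\le r/3\}+[0,\delta_r/6]^d .$$

Hence both this intersection and $B_{j,r}$ have volume $\asymp r^k\delta_r^{d-k}$. Their $\pi$-mass, and that of $B_{j,r_0}$ when $r=r_0$, is of order

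$$M_r=\epsilon^{d-k}r^\kappa,\qquad\kappa=a+k-(d-k)(N-1).$$

Here $\kappa=1$ if $a=a_*$, and $\kappa<-1$ if $a=0$. Since $M_r$ is geometric, any numbers $c_r$ satisfy the discrete Hardy inequality

$$\sum_rM_r(c_r-c_*)^2\lesssim\sum_{r>r_0}M_r(c_r-c_{r/2})^2, \tag{5}$$

where $c_*=c_1$ if $\kappa>0$, and $c_*=c_{r_0}$ if $\kappa<0$.

*Step 2: smoothing.* Fix a smooth probability density $\psi$ supported in $(0,1)^d$. For small $\eta$, put

$$\bar g(w)=\int g\big((1-\eta)w+\eta\omega\big)\psi(\omega)\,d\omega .$$

This is an average over the box $R(w)=(1-\eta)w+[0,\eta]^d\subset W$, which contains $w$. For $B\subset W$, let $B^\eta$ be its $\eta$-neighbourhood in $W$ for the maximum norm, and put

$$O_\eta(B)=\eta^{-d}\int_B\int_{\{w\}^\eta}\big(g(w)-g(w')\big)^2dw'\,dw .$$

Differentiating the kernel gives

$$\int_B\big((g-\bar g)^2+\eta^2|\nabla\bar g|^2\big)\lesssim O_\eta(B). \tag{6}$$

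Changing $w$ into $w'$ one coordinate at a time gives

$$O_\eta(B)\lesssim\sum_i\frac1\eta\iint_{w,\,w+h\mathbf e_i\in B^\eta,\ |h|\le\eta}\big(g(w+h\mathbf e_i)-g(w)\big)^2\lesssim\int_{B^\eta}D. \tag{7}$$

*Step 3: small steps.* Take $\eta=\epsilon$. By (P), (6) and (7), there are constants $c_{j,r}$, with $c_{j,r_0}$ independent of $j$, such that

$$\int_{B_{j,r}}(g-c_{j,r})^2\pi\lesssim(r/\epsilon)^2E_r,\qquad\sum_rE_r\lesssim\mathcal D_\epsilon(g).$$

The overlap of consecutive blocks gives $M_r(c_{j,r}-c_{j,r/2})^2\lesssim(r/\epsilon)^2(E_r+E_{r/2})$. It follows that

$$\sum_rM_r(c_{j,r}-c_{j,r_0})^2\lesssim\epsilon^{-2}\mathcal D_\epsilon(g).$$

For $\kappa<0$ this is (5). For $\kappa=1$ it follows from $(\sum_r\sqrt{rE_r})^2\le2\sum_rE_r$. Applying (4) to $g-c_{j,r_0}$ proves the first inequality.

*Step 4: large steps.* We claim that there are $r$-regular sets $N_r$ and constants $c_r$ such that, for every choice of the $g_i$,

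$$\sum_j\int_{B_{j,r}}(g-c_r)^2\lesssim\Gamma_n^{-1}\int_{N_r}D. \tag{8}$$

For $r=r_0$, the block is covered by the $d$ boxes $\{w\in[0,r]^d:w_i\ge r/(4d)\}$. Their common intersection has comparable volume, so (8) follows from (ES) and $\Gamma_n\lesssim1$.

Let $r>r_0$ and $\eta=\delta_r$. Let $H_r\subset W$ be the set where $r/(16dk\Lambda)\le|x|_\infty\le3r$ and all other coordinates are at most $\eta$. It contains $B_{0,r}$, and it is a union of $k$ boxes whose intersection has comparable volume. If $c_r$ is the mean of $g$ on $H_r$, then (ES) gives

$$\int_{H_r}(g-c_r)^2\lesssim\int_{H_r}D. \tag{9}$$

For $j\ne0$, let $C_j^r=\{z\in C_j\cap W:r/(8d)\le t\le2r\}$, with its $k$-dimensional measure. The arrows map each of these sets into the next one, except that the last exit arrow leads to points $z$ with $R(z)\subset H_r$.

Let $N_r$ be the union of $H_r$ and the $C\eta$-neighbourhoods of the sets $C_j^r$ and $B_{j,r}$. Let $\hat D(z)$ be the mean of $D$ on $R(z)$. By Fubini's theorem,

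$$\int_{C_j^r}\hat D\lesssim I_r:=\eta^{k-d}\int_{N_r}D .$$

By (ES), $\eta^2|\nabla\bar g(z)|^2\lesssim\hat D(z)$. If $z$ and $z'$ differ only in coordinate $i$, then $\bar g_i(z)=\bar g_i(z')$, and so

$$\big(\bar g(z)-\bar g(z')\big)^2\lesssim\hat D(z)+\hat D(z'). \tag{10}$$

For fixed $t$, the home sheet of a state $q$ is a copy of $\Sigma$. Let $u_q^t$ be the restriction of $\bar g-c_r$ to it. Apply the definition of $\Gamma_n$ to $u^t$, and integrate against $t^{k-1}dt$ over $r/(8d)\le t\le\min\{2r,1\}$. Each term of the numerator contributes $\lesssim I_r$:

- For the gradient term, use $\epsilon r\le\eta$.
- For a link term, sum (10) along the two paths leaving the link.
- For $\|u_{q_{\rm h}}^t\|^2$, sum (10) along the exit path and use (9).

Hence $\int_{C_j^r}(\bar g-c_r)^2\lesssim\Gamma_n^{-1}I_r$ on the home sheets of the states. By (9) and (10), the same bound holds for all $j\neq0$, since the arrows lead from every sheet to such a home sheet or to $C_0$.

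Finally, let $j\ne0$ and $w\in B_{j,r}$. By (H), the points $z\in C_j^r$ within distance $O(\eta)$ of $w$ have measure $\asymp\eta^k$. Compare $g(w)$ with $\bar g(z)$ and average over these $z$. This yields

$$\int_{B_{j,r}}(g-c_r)^2\lesssim\eta^{d-k}\int_{C_j^r}(\bar g-c_r)^2+O_{C\eta}(B_{j,r}).$$

With (7), this proves (8).

Put $E_r=r^a\int_{N_r}D$. If the $g_i$ are the conditional expectations under $\pi$, then $\sum_rE_r\lesssim\mathcal G(g)$.

Alternatively, let $g_i$ be the mean of $g$ over the intersection of the coordinate line with $N_r^\eta$. For lines meeting $N_r$, this intersection has length at least $\eta=\delta_r\ge\epsilon$. Then $\sum_rE_r\lesssim\epsilon^{-1}\mathcal D_1(g)$.

In either case, (8) and the overlap of blocks give $M_r(c_r-c_{r/2})^2\lesssim\Gamma_n^{-1}(E_r+E_{r/2})$. Now (5), (8) and (4), applied to $g-c_*$, prove the second inequality. ∎

It remains to find test functions.

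**Lemma 5.** *The upper bounds in Theorem 1(a)–(c) hold.*

**Proof of Lemma 5.** Taking $g=1$ in (4) shows that $\int\pi\asymp\sum_rM_r$. Thus any fixed neighbourhood of $0$ carries a fixed fraction of the mass. Our test functions vanish on such a neighbourhood, so $\mathcal V(g)\asymp\int g^2\pi$. Put $W_\delta=\{w\in W:f\le\delta^2\}$.

*Nearby jumps.* Let $\delta\le\delta_0$, a small constant. Suppose that $w,w'\in W_\delta$ lie on a coordinate line $\ell$, that $|w|\gtrsim1$, and that the sheet nearest to $w$ is ordinary. Then $b_1,b_2\gtrsim1$ at $w$, so $\ell$ stays away from $L_0$. By Lemma 2(i) and (iii), $\rho\lesssim\delta$ on $\ell\cap W_\delta$, and

$$|\ell\cap W_\delta|\lesssim\delta. \tag{11}$$

By (H), the pair $(w,w')$ is within $O(\delta)$ of a pair $(z,z')$ of points of their nearest sheets in $W$, with $z-z'$ parallel to $\ell$. Either $z=z'$, or Lemma 2(ii) applies.

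*Part (a).* Let $\sigma_i=\underline\sigma$, and take $g=(w_i-c)_+$ with $c$ small. Both $\mathcal V(g)$ and the mass of the support of $g$ are $\asymp\epsilon^{d-k}$. Since $g$ is Lipschitz and depends only on $w_i$, we get $\mathrm{Gap}(\sigma)\lesssim\underline\sigma^2$.

Now let $\sigma_i\le1/\log n$. Moves of $w_i$ longer than a small constant have probability below every power of $n$, and we discard them. If $w_i$ is an entry of $x$, replace the test function by

$$g=\big(\min\{t,2w_i-t\}-c\big)_+ .$$

This function vanishes near every sheet except the ordinary sheets on which $w_i=t$. It still has $\mathcal V(g)\asymp\epsilon^{d-k}$.

Consider a remaining move within $W_\delta$ that changes $g$. Its endpoints have norm $\gtrsim1$ and lie near the same sheet. For a move of $w_i$, this is because distinct sheets are separated. For a move of $t$, it follows from Lemma 2(ii). The span of that sheet does not contain the direction of the move, so the move has length $\lesssim\delta$.

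Thus $(g(w)-g(w'))^2\lesssim\max\{f(w),f(w')\}$ for all remaining moves. Consequently

$$\mathcal D_\sigma(g)\lesssim\epsilon^2\int_{|w|\gtrsim1}e^{-nf/2}\,dw\lesssim\epsilon^{2+d-k}.$$

*Parts (b) and (c).* Choose $u$ with $\|u\|=1$ and $\mathcal J(u)+\epsilon^2\|\nabla u\|^2\le2\Gamma_n$. Fix a nonzero smooth function $\chi$ supported in $[\frac12,\frac34]$.

On the sheets of an edge to $q$ carrying $S$, put $U=\chi(t)\,u_q(Sv/|Sv|_1)$. On the home sheet of a link, use its first edge. On the exit sheets, put $U=0$. Then $\|U\|\asymp1$ and $\epsilon^2\|\nabla U\|^2\lesssim\Gamma_n$.

For two given sheets, the pairs in Lemma 2(ii), if there are any, form the graph of a linear isomorphism $L$ over a $k$-dimensional polyhedral cone. The difference $U-U\circ L$ vanishes except at a link or at $q_{\rm h}$, where it reproduces a term of $\mathcal J(u)$. Let $\mathfrak m_\delta$ be the measure on $\mathcal C$ with density

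$$\delta^2|\nabla U|^2+\sum_L(U-U\circ L)^2,$$

each summand being taken on its own cone. For $\delta\ge\epsilon$, its total mass is $\lesssim(\delta/\epsilon)^2\Gamma_n$.

For $w\in W$, take a nearest point of $\mathcal C$, say on $C_j$. Let $g(w)$ be the mean of $U$ over the $\epsilon$-ball around that point in $C_j\cap W$. For $\omega\in[0,\epsilon]^d$, (P) gives

$$\int_{\mathrm{supp}\,U}\big(g(z+\omega)-U(z)\big)^2dz\lesssim\epsilon^2\|\nabla U\|^2\to0 .$$

Integrating over $\omega$ shows that $\mathcal V(g)\gtrsim\epsilon^{d-k}$.

Let $\mathrm{osc}_\delta(\ell)$ be the oscillation of $g$ on $\ell\cap W_\delta$. If it is nonzero, then (11) holds. Split the integrals according to the least integer $s\ge1$ for which the points involved lie in $W_{s\epsilon}$. For $\mathcal G$, compare $g$ with its value at a minimizer of $f$ on $\ell\cap W$. We obtain

$$\mathcal G(g)+\frac{\underline\sigma}{\epsilon}\mathcal D_\sigma(g)\lesssim\epsilon\sum_{s\ge1}s^2e^{-(s-1)^2}\int\mathrm{osc}_{s\epsilon}(\ell)^2\,d\ell , \tag{12}$$

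where the integral is over all coordinate lines. Since $g^2\lesssim\epsilon^{-k}$, the terms with $s\epsilon>\delta_0$ are exponentially small in $n$.

Let $\epsilon\le\delta\le\delta_0$, and let $w,w'\in\ell\cap W_\delta$ with $g(w)\ne0$. Take the nearby pair $(z,z')=(z,Lz)$, where $L$ is the identity if $z=z'$. Let $P$ be the $\delta$-ball around $z$ in the part of the domain of $L$ lying in $W$. Its measure is $\gtrsim\delta^k$.

Using (P), compare $g(w)$ with the mean of $U$ on $P$, and $g(w')$ with the mean of $U$ on $LP$. The difference of these two means is controlled by $U-U\circ L$. Therefore

$$\mathrm{osc}_\delta(\ell)^2\lesssim\epsilon^{-k}\,\mathfrak m_\delta\{z:\mathrm{dist}(z,\ell)\le C\delta\}.$$

Integration gives $\int\mathrm{osc}_\delta^2\,d\ell\lesssim\epsilon^{-k}\delta^{d-1}(\delta/\epsilon)^2\Gamma_n$. So the right side of (12) is $\lesssim\epsilon^{d-k}\Gamma_n$, and Lemma 1 completes the proof. ∎

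**Proof of Theorem 1.** Lemmas 1 and 4 give the lower bounds in (a)–(c), and Lemma 5 gives the upper bounds.

For (d) with $a=a_*$, we have $\int\pi\asymp\epsilon^{d-k}$. Each coordinate is positive somewhere on $\mathcal C$, so $\int w_i\pi\asymp\epsilon^{d-k}$ as well. Here $d-k=\nu+8$.

For $a=0$, rescale $w$ by $n^{1/(2N)}$. By Lemma 2(iii), a shell $|w|\asymp r\ge1$ of the orthant contributes $O(r^{\kappa+1})$ to $\int(1+|w|)e^{-f}$. Since $\kappa<-1$, this integral is finite. Hence $\int\pi\asymp n^{-d/(2N)}$ and $\int w_i\pi\asymp n^{-(d+1)/(2N)}$. ∎

Three choices of the machine now give the results announced in the introduction. For an optimal $\sigma$, put $\theta_n=-\log\underline\sigma/\log n$.

**Theorem 2.** *Each of the following occurs for homogeneous polynomials $f\ge0$ with rational coefficients, under either prior of Theorem 1.*

***Case 1 (no law).*** *There is an $f$ in 17 variables with $\liminf\theta_n=0$ and $\limsup\theta_n=\frac12$. For any real numbers $\vartheta_i$, every design $\sigma_i=n^{-\vartheta_i+o(1)}$ satisfies*

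$$\mathrm{Gap}(\sigma)\lesssim n^{-0.49}\sup_{\sigma'}\mathrm{Gap}(\sigma')$$

*for infinitely many $n$.*

***Case 2 (undecidable law).*** *There is a computable family of $f$ in 17 variables, with the same degree, prior and $(\lambda,m,\lambda_i,m_i)$, such that for each member $\theta_n$ converges to $0$ or to $\frac12$. No algorithm decides which.*

***Case 3 (non-algebraic exponent).*** *There are $f$ in 17 variables with $\sup_\sigma\mathrm{Gap}(\sigma)=n^{-\beta+o(1)}$, for a dense set of transcendental $\beta\in(\frac12,1)$. In some dimension, there is an $f$ for which $\beta$ is not computable.*

**Proof of Theorem 2.** By Theorem 1(a) and (b), an optimal $\sigma$ always satisfies $n^{-1/2}\lesssim\underline\sigma\lesssim\min\{1,\sqrt n\,\Phi_n\}$. Along any sequence of $n$, we therefore have two implications.

- If $\Phi_n=n^{-1+o(1)}$, then $\theta_n\to\frac12$.
- If $\Phi_n\gtrsim n^{-0.01}$, then the best gap is $\gtrsim n^{-0.51}$. So $\underline\sigma>1/\log n$, and $\theta_n\to0$.

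*Case 1.* Put $l_j=2^{3^j}$. A two-stack machine can convert $l$ to binary in $O(l+1)$ steps, and then test whether it is some $l_j$. If so, let it count to $l^2$ before halting. Otherwise, let it halt at once. Then $T(l_j)\asymp l_j^2$, and $T(l)\le C(l+1)$ for all other $l$. Choose $\mu$ with $\gamma^{3(C+1)}\ge\mu^{-0.06}$.

Let $n=\mu^{6l_{j+1}}$. The terms of $\Phi_n$ with $l\ge l_{j+1}$ are at least $1$. The other terms have $l+T(l)\le(C+1)l_{j+1}$ for large $j$, since $l_j^2=o(l_{j+1})$. Thus $\Phi_n\ge n^{-0.01}$. For $n=\lceil\exp(l_j^{3/2})\rceil$, on the other hand, the term $l=l_j$ gives $\Phi_n=n^{-1+o(1)}$.

If some $\vartheta_i>0$, the design has gap $\lesssim1/n$, and it fails along the first sequence. Otherwise its gap is at most $n^{-3/2+o(1)}$ along the second sequence, where order $1/n$ is attainable.

*Case 2.* If $T$ is bounded, then

$$\Phi_n\asymp n^{-\beta_0},\qquad\beta_0=\frac{\log(1/\gamma)}{\log(1/\gamma)+2\log\mu}. \tag{13}$$

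Given a word, consider the machine that halts at once when $l\ge1$. When $l=0$, it pushes the word in one instruction and runs a fixed universal two-stack machine. Choose $\mu$ so that $\beta_0\le0.01$.

If the universal machine halts, then (13) holds and $\theta_n\to0$. Otherwise $\Phi_n\asymp1/n$ and $\theta_n\to\frac12$. The number of links is bounded independently of the word. By repeating links, which changes $\Gamma_n$ only by a constant factor, we can make $N$ the same for all words.

*Case 3.* Up to a factor $O(\log n)$, the best gap is $\max\{1/n,\Phi_n/\sqrt n\}$. Take $T$ bounded, $1/\gamma$ a power of $2$, and $\mu$ a power of $3$. The numbers $\beta_0$ in (13) are dense in $(0,1)$. They are transcendental, because $\log3/\log2$ is transcendental by the Gelfond–Schneider theorem. For $\beta_0<\frac12$ we get $\beta=\frac12+\beta_0$.

For the last claim, number the programs $j=1,2,\dots$, and let $\Omega$ be the sum of $4^{-j}$ over those that halt. This number is not computable. Let $\Omega_l$ be the sum over the $j\le\log l$ that halt within $\log l$ steps.

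A machine with several stacks can write $\lfloor\Omega_ll\rfloor$ in unary in $O(l+1)$ steps. Run this computation alongside a timer, so that it takes $Cl+O(1)$ steps for an integer $C$. Then erase the output, one symbol per step, and halt. Now $l+T(l)=(1+C+\Omega+o(1))l$.

So (13) holds up to a factor $n^{o(1)}$, with $\log(1/\gamma)$ multiplied by $1+C+\Omega$. For large $\mu$ we have $\beta=\frac12+\beta_0$, and $\Omega$ can be computed from this number. ∎

### Limitation of Theorem 1

First, the theorem concerns coordinatewise proposals, as in [7]. It says nothing about proposals that move all coordinates at once. Second, the gap measures the slowest observable, and a particular observable may converge faster. Third, the polynomials have large degree and are built for the purpose. They exclude a general law, but a law may still hold for restricted classes of models.

## 4 A Three-Parameter Example

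The same mechanism appears in a simple model. Suppose that only a quadratic form of the parameters is identifiable:

$$f(w)=(Q(w)-1)^2,\qquad Q(w)=w_1^2+w_2^2+w_3^2+2s(w_1w_2+w_2w_3+w_3w_1).$$

Let $s\in(0,1)$ be rational, and let $\varphi$ be uniform on a cube centred at $0$ that contains the ellipsoid $\{Q=1\}$ in its interior. All these functions $f$ are linearly equivalent. They all have $\lambda=\lambda_i=\frac12$ and $m=m_i=1$.

**Theorem 3.** *Statements (a)–(c) of Theorem 1 hold for this model, with $\Phi_n=1/n$ if $s=\frac12$, and with $\Phi_n=1$ for every other rational $s\in(0,1)$.*

The proof is in Appendix A, and Table 1 lists the resulting orders.

**Table 1.** Order of the relaxation time $1/\mathrm{Gap}$.

| | $\sigma_i=n^{-1/2}$ | $\sigma_i=1$ | Gibbs sampler |
|---|---|---|---|
| $s=\frac12$ | $n$ (optimal order) | $n^{3/2}$ | $n$ |
| other rational $s$ | $n$ | $n^{1/2}$ (optimal order) | $1$ |

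Here (1) prescribes constant step sizes. Up to a factor $O(\log n)$, which is the sense of "optimal order" in the second row, this design is optimal for every rational $s$ except $\frac12$. At $s=\frac12$ it loses a factor $\sqrt n$. For the other values, the Gibbs sampler has bounded relaxation time however thin the shell becomes.

## 5 Summary and Discussion

We determined the spectral gaps of the coordinatewise Metropolis algorithm, at the two competing step sizes, for a class of polynomials that encodes all programs. The optimal step size need not have an exponent. When it has one, the exponent is neither determined by $(\lambda,m,\lambda_i,m_i)$ nor computable from $f$. Efficiency depends on how the coordinate lines connect distant parts of the zero set.

These results are an argument for randomized step sizes, whose robustness is studied in [16]. On the unit cube, draw the step size at each iteration uniformly from the dyadic numbers in $[1/n,1]$. Every centred Gaussian density with $\sigma\ge1/n$ is at most twice one of these dyadic densities on $[-1,1]$. So this rule is within a factor $O(\log n)$ of every design with $\underline\sigma\ge1/n$, for every target. In Case 1, it succeeds where every power–logarithm law fails.

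It remains open whether an algebraic law holds when $f$ is convex in each coordinate, as for linear neural networks. In that case a coordinate line meets each sublevel set in an interval, and the jumps used here do not occur.

## Appendix A Analytical solution for $f(w)=(Q(w)-1)^2$

Let $\mathsf r_i(w)=w-\partial_iQ(w)\,\mathbf e_i$. This is the $Q$-orthogonal reflection along $\mathbf e_i$, and it changes only $w_i$. For $s=\frac12$, the vectors $\mathbf e_i$ are normalized roots of type $A_3$, and the reflections generate the symmetric group $S_4$.

For any other rational $s\in(0,1)$, Niven's theorem shows that $\arccos s$ is an irrational multiple of a full turn. Then $\mathsf r_1\mathsf r_2$ and $\mathsf r_2\mathsf r_3$ are rotations of infinite order about different axes, so they generate a dense subgroup of $SO(Q)\cong SO(3)$.

We use the spectral gap theorem of Bourgain and Gamburd [17], in the form of [18, Theorem 1.2]. Suppose that the support of a probability measure generates a dense subgroup of a connected compact simple Lie group, and that its elements have algebraic adjoint matrices in a fixed basis. Then the averaging operator has spectral radius below $1$ on mean-zero $L^2$ functions. Our matrices are rational, so the theorem applies.

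*Tails.* Here $\rho\asymp|Q-1|$, and the property in Lemma 2(iv) holds. If $Q>1$, shrink a coordinate with $w_i\partial_iQ\ge2Q/3$. If $Q<1$, choose the largest $|\partial_iQ|$ and use

$$Q(w\pm h\mathbf e_i)=Q(w)+h|\partial_iQ|+h^2$$

with the appropriate sign, noting that $\max_i|\partial_iQ|+\rho\gtrsim1$. Hence Lemma 3 applies. It suffices to bound the variance on the shell $B=\{nf\le A\}$, near which $\pi\asymp1$.

*Lower bounds.* In polar coordinates, $B$ is the product of a sphere and a short interval, so its Poincaré constant is bounded. Then (6) and (7) give $\mathcal V\lesssim\epsilon^{-2}\mathcal D_\epsilon$. Since $\mathcal D_\epsilon\lesssim\min\{\mathcal G,\epsilon^{-1}\mathcal D_1\}$, this proves the lower bound in (a), and all lower bounds for $s=\frac12$.

Let $s\ne\frac12$, and let $g^\circ$ be the average of $g$ over $SO(Q)$. Since $g_i\circ\mathsf r_i=g_i$, the spectral gap theorem on each level set of $Q$ gives

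$$\int_B(g-g^\circ)^2\lesssim\sum_i\int_B(g-g\circ\mathsf r_i)^2\lesssim\int_BD .$$

The function $g^\circ$ depends only on $Q$. For large $C$, a ball of radius $C\epsilon$ around any point of $B$ meets every level set in $B$ in an area $\asymp\epsilon^2$. Therefore

$$\inf_c\int_B(g^\circ-c)^2\lesssim\epsilon^{-3}\iint_{B\times B,\ |w-w'|\le C\epsilon}\big(g^\circ(w)-g^\circ(w')\big)^2\lesssim\int_B(g-g^\circ)^2+O_{C\epsilon}(B).$$

By (7), $\inf_c\int_B(g-c)^2\lesssim\int_{B^{C\epsilon}}D$. The two choices of $g_i$ at the end of Lemma 4 now give $\mathcal V\lesssim\min\{\mathcal G,\epsilon^{-1}\mathcal D_1\}$.

*Upper bounds.* Each test function below has $\mathcal V(g)\asymp\epsilon$. For (a), take $g=(w_i-c)_+$, with $c$ just below the maximum of $w_i$ on the ellipsoid. On this cap, $\mathbf e_i$ is transversal to the ellipsoid, and the argument of Lemma 5 applies.

For $s\ne\frac12$, take a small smooth bump at a point of the ellipsoid where no $\partial_iQ$ vanishes. Lines meeting its support satisfy (11), so (12) gives $\mathcal D_\sigma(g)\lesssim\epsilon^2/\underline\sigma$. The bound $\mathrm{Gap}_{\rm G}\le1$ is trivial.

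For $s=\frac12$, centre the bump at a point with trivial stabilizer, and sum its images under $S_4$. Again (11) holds. On each coordinate line, $g$ is now a Lipschitz function of $Q$, so $\mathrm{osc}_\delta\lesssim\delta$. Then (12) gives $\mathcal G(g)\lesssim\epsilon^3$ and $\mathcal D_\sigma(g)\lesssim\epsilon^4/\underline\sigma$. This proves Theorem 3. ∎
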